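# A Short Proof of the Hardness of Approximating Multicut and Sparsest-Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a theorem of Chawla, Krauthgamer, Kumar, Rabani, and Sivakumar. If unique games with $O(\log n)$ answers are NP-hard with completeness $1-\eta$ and soundness $\delta$, then MULTICUT, SPARSEST-CUT, and MIN-2CNF≡ DELETION are NP-hard to approximate within $\Omega(\min\{1/\eta,\log(1/\delta)\})$. As in the original theorem, the SPARSEST-CUT result concerns the search version with general demands and uses a Cook reduction. The proof uses no Fourier analysis and quotes no theorem about Boolean functions. Its core is an entropy inequality proved by one induction on the dimension.

## 1. Introduction

An instance of MULTICUT is an undirected graph with positive edge costs and a list of $k$ vertex pairs, called *demand pairs*. A *cutset* is a set $M$ of edges. We write $c(M)$ for its cost and $s(M)$ for the number of demand pairs that its removal disconnects. MULTICUT asks for the cheapest cutset with $s(M)=k$, while SPARSEST-CUT asks for a cutset minimizing $c(M)/s(M)$. In MIN-2CNF≡ DELETION one is given weighted clauses $(x\equiv y)$ between literals and seeks a truth assignment that violates the least weight.

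Chawla, Krauthgamer, Kumar, Rabani, and Sivakumar [2] proved that hardness of unique games transfers to all three problems, with a factor logarithmic in the error of the game. We reprove their theorem in full. We keep their hypercube construction and replace its analysis by one that needs only orthogonality, elementary convexity, and the bound $\ln z\le z-1$.

### 1.1. Known proofs of hardness

The earlier proofs that we know rely on a substantial theorem about Boolean functions. The proof in [2] uses an inequality of Kahn, Kalai, and Linial (KKL) [7]. To the best of our knowledge, the journal version [3] uses Friedgut's junta theorem [5] instead and already has a bound of the form $\min\{1/\eta,\log(1/\delta)\}$. We claim no new hardness factor.

The independent proof of Khot and Vishnoi [10] uses Bourgain's junta theorem [1]. Steurer and Vishnoi [16] reduce *linear* unique games to MULTICUT. The standard passage from general to linear games [9] uses the invariance principle [11].

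Recent preprints of OpenAI announce a proof of the Unique Games Conjecture [12], and unconditional hardness within every fixed factor for MIN-UNCUT [13] and uniform SPARSEST-CUT [14]. Those statements concern constant parameters, whereas the theorem below allows the parameters to vary with $n$. We do not use them.

The closest work to our analysis is the combinatorial proof of the KKL theorem by Falik and Samorodnitsky [4], and a similar proof by Rossignol [15]. The idea of using martingale differences is theirs. The proof in [4] splits the Dirichlet form among these differences, applies to each a logarithmic Sobolev or functional isoperimetric inequality (also proved there by induction), and compares its $L_1$ and $L_2$ norms.

Our Lemma 2.3 can be derived from those ingredients. Our observation is that it admits a direct induction, involving only the variances of the differences, which bypasses these steps. The scalar inequality (5) used in that induction is a crude form of Gross's two-point inequality [6].

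### 1.2. The Unique Games Conjecture

A *unique game* consists of a bipartite graph with $n$ *questions* on each side, nonnegative edge weights summing to $1$, and a bijection $b_e:[d]\to[d]$ for each edge $e$. We write edges as $e=(u,v)$ with $u$ on the left. A *solution* gives each question $q$ an answer $A_q\in[d]$, and it satisfies $e$ if $b_e(A_u)=A_v$. The *value* of the game is the largest weight that a solution satisfies.

The *$(\eta,\delta,d)$-gap problem* is to distinguish games of value at least $1-\eta$ (YES instances) from games of value at most $\delta$ (NO instances). Khot's Unique Games Conjecture [8] asserts that for all constants $\eta,\delta>0$ this problem is NP-hard for some constant $d$. When the parameters depend on $n$, we take them to be computable in time polynomial in $n$, as usual.

### 1.3. The result

**Theorem 1.1.** *Suppose that the $(\eta(n),\delta(n),d(n))$-gap problem is NP-hard, where $d(n)=O(\log n)$. Let*
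$$\Gamma(n)=\min\{1/\eta(n),\ \ln(1/\delta(n))\}.$$
*Then, for some constant $C$, it is NP-hard to approximate* MULTICUT, SPARSEST-CUT, *and* MIN-2CNF≡ DELETION *on instances with $N$ vertices or variables within*
$$L(N)=10^{-4}\,\Gamma\big(\lfloor N^{1/C}\rfloor\big).$$
*For* SPARSEST-CUT *this refers to the search version, under Cook reductions. The two graph problems remain hard on simple unweighted graphs with distinct demand pairs.*

Since $\Gamma\ge\ln\frac1{\eta+\delta}$, this contains the main theorem of [2] (Theorem 1.2 there), and hence both of its corollaries.

**Corollary 1.2.** *In the sense of Theorem 1.1, the three problems are NP-hard to approximate within every constant factor if the Unique Games Conjecture holds. They are NP-hard to approximate within $\Omega(\log\log N)$ if the gap problem is NP-hard with $\max\{\eta,\delta\}\le(\log n)^{-\Omega(1)}$ and $d=O(\log n)$.*

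Besides dispensing with the KKL inequality, the proof shortens the rest of the argument in [2]. Soundness follows by averaging one inequality over the edges of the game. We therefore do not need to regularize the game, merge components into balanced cuts, or control a list of bad events by Markov's inequality.

### 1.4. Preliminaries

**Unweighted games.** A random solution satisfies weight $1/d$ in expectation. We may therefore assume $\delta\ge1/d$, since otherwise there are no NO instances.

Replace each edge of weight $w$ by $\lceil dn^2w\rceil$ parallel copies. The resulting number $m$ of edges satisfies $dn^2\le m\le(d+1)n^2$. A set of edges of weight $w$ becomes at most a $w+1/d$ fraction of the copies. From now on, the game is thus a list of $m$ equally weighted *question edges*. YES instances have value at least $1-\eta-1/d$, and NO instances have value at most $2\delta$.

**Hypercubes and influences.** The hypercube on $\{0,1\}^d$ joins each $x$ to $x\oplus1_a$, the point obtained by flipping coordinate $a$. The *antipode* $\bar x$ is obtained by flipping all coordinates. Probabilities, expectations, and variances on the cube refer to a uniform $x$. For $f:\{0,1\}^d\to\{0,1\}$, the *influence* of dimension $a$ and the *total influence* are
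$$I_a(f)=\Pr[f(x)\ne f(x\oplus1_a)],\qquad I(f)=\sum_{a=1}^d I_a(f).$$
Exactly $2^{d-1}I(f)$ hypercube edges have endpoints with different values of $f$.

**Organization.** Section 2 proves the theorem for MULTICUT, with a lower bound that applies to every cutset disconnecting half of the demand pairs. Sections 3 and 4 deduce the other two cases.

## 2. Hardness of bicriteria approximation for MULTICUT

### 2.1. The reduction

The construction is that of [2], with different multiplicities and costs. It has an integer parameter $t\ge1$, which we fix in Section 2.5.

For every question $q$, the graph $G$ has a cube of vertices $C_q=\{(q,x):x\in\{0,1\}^d\}$. For a bijection $b$ of $[d]$, define $x^b$ by $(x^b)_{b(a)}=x_a$. Each question edge $e=(u,v)$, with bijection $b=b_e$, contributes:

- a copy of every hypercube edge of $C_u$ and of $C_v$, each of cost $1$;
- the $2^d$ *cross edges* joining $(u,x)$ to $(v,x^b)$, each of cost $t$;
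- the $2^{d-1}$ demand pairs $\{(u,x),(u,\bar x)\}$.

Repeated edges and pairs are kept, so there are $k=m2^{d-1}$ demand pairs.

A *coloring* is a map $F$ from the vertices of $G$ to $\{0,1\}$. Write $F_q(x)=F(q,x)$. Let $c(F)$ be the cost of the edges whose endpoints have different colors, and let $s(F)$ be the number of demand pairs whose endpoints have different colors.

With a question edge $e=(u,v)$ and its bijection $b$ we associate the functions
$$f(x)=F_u(x),\qquad g(x)=F_v(x^b),$$
so that $I_a(g)=I_{b(a)}(F_v)$. Define
$$c_e=I(f)+I(g)+2t\Pr[f\ne g],\qquad s_e=\Pr[f(x)\ne f(\bar x)].$$
The contributions of $e$ to $c(F)$ and $s(F)$ are $2^{d-1}c_e$ and $2^{d-1}s_e$. For a uniformly random question edge $e$, we therefore have
$$c(F)=k\,\mathbb E_e[c_e],\qquad s(F)=k\,\mathbb E_e[s_e].\tag{1}$$

### 2.2. The YES instance

**Lemma 2.1.** *If the game has value at least $1-\varepsilon$, then there is a coloring $F$ with $F(q,\bar x)=1-F(q,x)$ for all $q,x$, and with $c(F)\le(2+t\varepsilon)k$. The edges it cuts form a multicut.*

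*Proof.* Take an optimal solution $A$ and set $F(q,x)=x_{A_q}$. Antipodal vertices get different colors, so every path joining a demand pair contains a cut edge.

For a question edge $(u,v)$ we have $f(x)=x_{A_u}$ and $g(x)=x_{b^{-1}(A_v)}$. Thus $I(f)=I(g)=1$. Also, $\Pr[f\ne g]$ is $0$ if the edge is satisfied and $1/2$ otherwise. The bound follows from (1). □

### 2.3. Hypercube cuts and influences

The NO instance rests on the following lemma. It says that two cheap, nearly equal cuts of the cube either share an influential dimension or are very unbalanced.

**Lemma 2.2.** *Let $f,g:\{0,1\}^d\to\{0,1\}$ and $t>0$. If $\min\{I_a(f),I_a(g)\}\le e^{-t}$ for every $a\in[d]$, then*
$$\operatorname{Var}f\le\frac4t\big(I(f)+I(g)\big)+2\Pr[f\ne g].$$

To prove it, we reveal the coordinates in order and record how much variance each one explains. For $h:\{0,1\}^d\to\mathbb R$, put
$$\Delta_ah=\mathbb E[h\mid x_1,\dots,x_a]-\mathbb E[h\mid x_1,\dots,x_{a-1}],\qquad W_a(h)=\mathbb E[(\Delta_ah)^2].$$
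The functions $\Delta_ah$ are pairwise orthogonal and sum to $h-\mathbb Eh$. Hence
$$\sum_aW_a(h)=\operatorname{Var}h\le\mathbb E[h^2].\tag{2}$$

Now let $f,g$ be Boolean. Since $\Delta_a$ is linear, the triangle inequality in $L_2$ gives $|\sqrt{W_a(f)}-\sqrt{W_a(g)}|\le\sqrt{W_a(f-g)}$. Applying (2) to $f-g$, we get
$$\sum_a\Big(\sqrt{W_a(f)}-\sqrt{W_a(g)}\Big)^2\le\Pr[f\ne g].\tag{3}$$
Moreover, $\Delta_af=\frac12\mathbb E[f(x)-f(x\oplus1_a)\mid x_1,\dots,x_a]$, so Jensen's inequality gives
$$W_a(f)\le I_a(f)/4.\tag{4}$$

Let $\varphi(z)=z\ln(1/z)$, with $\varphi(0)=0$. The next lemma bounds the entropy of the numbers $W_a(f)$ by the size of the cut.

**Lemma 2.3.** *Every $f:\{0,1\}^d\to\{0,1\}$ satisfies*
$$\sum_a\varphi(W_a(f))\le2I(f).$$

*Proof.* We first claim that for all $p,q\ge0$,
$$\varphi\Big(\frac{p+q}2\Big)-\frac{\varphi(p)+\varphi(q)}2\le(\sqrt p-\sqrt q)^2.\tag{5}$$
We may assume $\mu=(p+q)/2>0$. Using $\ln z\le z-1$ and then $(\sqrt p+\sqrt q)^2\le2(p+q)$, the left side equals
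$$\frac p2\ln\frac p\mu+\frac q2\ln\frac q\mu\ \le\ \frac{p^2+q^2}{2\mu}-\mu\ =\ \frac{(p-q)^2}{2(p+q)}\ \le\ (\sqrt p-\sqrt q)^2 .$$

We now use induction on $d$, the case $d=0$ being trivial. Let $f^0,f^1$ be the restrictions of $f$ to $x_1=0$ and $x_1=1$, viewed as functions of $x_2,\dots,x_d$. Then $\Pr[f^0\ne f^1]=I_1(f)$.

For $a\ge2$, both conditional expectations in $\Delta_a$ condition on $x_1$. Therefore $W_a(f)$ is the average of $W_a(f^0)$ and $W_a(f^1)$. Likewise, $I_a(f)$ is the average of $I_a(f^0)$ and $I_a(f^1)$. Sum (5) over $a\ge2$, with $p=W_a(f^0)$ and $q=W_a(f^1)$. The induction hypothesis and (3) give
$$\sum_{a\ge2}\varphi(W_a(f))\ \le\ I(f^0)+I(f^1)+\Pr[f^0\ne f^1]\ =\ 2\sum_{a\ge2}I_a(f)+I_1(f).$$
For the remaining term, note that $\varphi(z)=2z\ln(1/\sqrt z)\le2\sqrt z$. Hence
$$\varphi(W_1(f))\le2\sqrt{W_1(f)}=|\mathbb Ef^0-\mathbb Ef^1|\le I_1(f).$$
Adding the last two displays completes the induction. □

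*Proof of Lemma 2.2.* Write $p_a=W_a(f)$ and $q_a=W_a(g)$. We have $\varphi\ge0$ on $[0,1]$, and $z\le\varphi(z)/t$ on $[0,e^{-t}]$.

By (4), for each $a$ at least one of $p_a,q_a$ is at most $e^{-t}$. If $p_a$ is, then $p_a\le\varphi(p_a)/t$. If $q_a$ is, then
$$p_a\le2q_a+2(\sqrt{p_a}-\sqrt{q_a})^2\le\frac{2\varphi(q_a)}t+2(\sqrt{p_a}-\sqrt{q_a})^2.$$
In both cases,
$$p_a\le\frac2t\big(\varphi(p_a)+\varphi(q_a)\big)+2(\sqrt{p_a}-\sqrt{q_a})^2.$$
Sum over $a$, and apply (2), Lemma 2.3, and (3). □

### 2.4. The NO instance

**Lemma 2.4.** *If the game has value at most $\gamma$, then every cutset $M$ of $G$ satisfies*
$$s(M)\le\frac{16}t\,c(M)+2e^{4t}\gamma k.$$

*Proof.* We first consider an arbitrary coloring $F$, and decode it in the standard way. Give each question $q$ the list
$$\Lambda_q=\{a:I_a(F_q)>e^{-t}\},$$
which has at most $e^tI(F_q)$ elements. Independently for each question, choose a uniformly random answer from its list, or the answer $1$ if the list is empty. Let $P_e$ be the probability that the question edge $e$ is satisfied. Then $\mathbb E_e[P_e]\le\gamma$.

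We claim that every question edge $e=(u,v)$ satisfies
$$s_e\le\frac{16}t\,c_e+e^{4t}P_e.\tag{6}$$
Since $s_e\le1$, we may assume $c_e<t$. Let $b,f,g$ be as in Section 2.1. There are two cases.

- *Some $a\in\Lambda_u$ has $b(a)\in\Lambda_v$.* Both $I(F_u)$ and $I(F_v)$ are at most $c_e<t$, so each list has at most $te^t\le e^{2t}$ elements. Thus $P_e\ge e^{-4t}$, and (6) holds.
- *There is no such $a$.* Then Lemma 2.2 applies to $f$ and $g$, and gives $\operatorname{Var}f\le4c_e/t$. Since $s_e=\mathbb E[(f(x)-f(\bar x))^2]\le4\operatorname{Var}f$, again (6) holds.

Averaging (6) and using (1), we obtain
$$s(F)\le\frac{16}t\,c(F)+e^{4t}\gamma k.\tag{7}$$

Now let $M$ be a cutset. Choose $F$ by giving each connected component of $G\setminus M$ an independent, uniformly random color. Then $\mathbb E[s(F)]=s(M)/2$. Only edges of $M$ can be cut, each with probability at most $1/2$, so $\mathbb E[c(F)]\le c(M)/2$. Taking expectations in (7) proves the lemma. □

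### 2.5. Putting it all together

A factor below $1$ carries no content, so we assume $\Gamma=\Gamma(n)\ge10^4$. Fix an integer $t$ with $\Gamma/16\le t\le\Gamma/8$. Then
$$t\eta\le\tfrac18,\qquad t\le\ln(1/\delta)\le d,\qquad e^{4t}\le\delta^{-1/2}.$$
More precisely, $t\le\frac18\ln(1/\delta)\le d/8$, so $t(\eta+1/d)\le1$. Also $4e^{4t}\delta\le4\sqrt\delta<1/4$. Lemma 2.1 with $\varepsilon=\eta+1/d$ and Lemma 2.4 with $\gamma=2\delta$ now give the following gap.

> **(Y)** In a YES instance, $G$ has a multicut of cost at most $3k$.
>
> **(N)** In a NO instance, every cutset with $s(M)\ge k/2$ has cost greater than $tk/64$.

Thus approximating MULTICUT within $t/192$ decides the gap problem.

Both statements survive the passage to simple unweighted graphs with distinct demand pairs. First, for each demand pair, attach a new vertex to one endpoint by an edge of cost $tk$, and move that endpoint of the pair to the new vertex. A cutset of cost at most $tk/64$ contains none of the new edges, so (Y) and (N) still hold. Next, replace each edge of cost $r$ by $r$ internally disjoint paths of two unit-cost edges. Breaking all of these paths costs exactly $r$, and breaking only some of them leaves the endpoints connected. So (Y) and (N) are again preserved.

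Since $d=O(\log n)$, the construction takes polynomial time. For a suitable integer constant $C$, we can pad the graph with isolated vertices so that it has exactly $N=n^C$ vertices. Then
$$L(N)=10^{-4}\,\Gamma(n)\le t/384.\tag{8}$$
This proves Theorem 1.1 for MULTICUT.

## 3. Hardness of approximating SPARSEST-CUT

We use the standard greedy argument, in a shorter form than that of [2, Lemma 3.1].

**Lemma 3.1.** *Given a polynomial-time algorithm that finds $\rho$-approximate sparsest cuts, one can find in polynomial time a cutset $M$ with $s(M)\ge k/2$ and $c(M)\le2\rho\,c(M^*)$, where $M^*$ is an optimal multicut. The algorithm is called only on the input graph, with sublists of the demand pairs.*

*Proof.* Start with $M=\emptyset$. While $s(M)<k/2$, run the algorithm on the original graph with those demand pairs that $M$ does not yet disconnect, and add its output $M'$ to $M$.

In each call more than $k/2$ pairs remain, and $M^*$ disconnects all of them. Hence, if $M'$ disconnects $r\ge1$ of the remaining pairs, then
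$$c(M')\le\rho\cdot\frac{2c(M^*)}k\cdot r.$$
These $r$ pairs are absent from all later calls. So there are at most $k$ calls, and their values of $r$ sum to at most $k$. Summing the displayed bound proves the lemma. □

Apply the lemma to the graph of Section 2.5 with $\rho=L(N)$. In a YES instance, (Y) and (8) show that the resulting cutset costs at most $6\rho k\le tk/64$. In a NO instance, (N) shows that it costs more. This proves Theorem 1.1 for SPARSEST-CUT.

## 4. Hardness of approximating MIN-2CNF≡ DELETION

As in [2], we read the graph $G$ of Section 2.1 as a formula. Introduce one variable for each antipodal pair in each cube, and identify the two vertices of the pair with its two literals. Each edge of $G$ becomes a clause stating that its endpoints are equivalent, with weight equal to the cost of the edge.

Truth assignments are then exactly the colorings with $F(q,\bar x)=1-F(q,x)$ for all $q,x$. The weight violated by $F$ is $c(F)$.

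In a YES instance, Lemma 2.1 supplies an assignment of cost at most $3k$. In a NO instance, the edges cut by any assignment form a multicut, so by (N) its cost exceeds $tk/64$. Pad the formula with unused variables so that it has $N=n^C$ of them. By (8), the gap exceeds $L(N)$. This completes the proof of Theorem 1.1. □

## 5. Concluding remarks

Lemma 2.3 contains the analytic difficulty that [2] delegates to the KKL inequality. Together with (2) and (4), it shows that every nonconstant Boolean function satisfies
$$\operatorname{Var}f\cdot\ln\frac4{\max_aI_a(f)}\le2I(f),$$
which is a standard form of the KKL theorem.

The estimate (3) is used twice. In Lemma 2.3 it compares the two halves of one cube, and in Lemma 2.2 it compares the two cubes of a question edge. This is why the cross edges need no separate analysis.

The limitations of [2] remain. The dependence on $\delta$ is logarithmic, and the argument gives nothing for SPARSEST-CUT with uniform demands.
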